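\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\title{Polynomial-Time Certificates for Equilibrium Selection\\
under Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For two classical families of finite games, we show that the pure Nash
equilibrium selected by replicator dynamics can be computed and certified in
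polynomial time, although the dynamics may need exponential time to reach it.
The first family consists of the polymatrix potential games, which include
two-player potential games, network coordination games and affine congestion
games. The second consists of the strictly supermodular games with any number
of players. Let payoffs lie in $[-1,1]$, and let $\gamma$ bound the relevant
payoff differences from below. Outside a set of initial states of probability
$\varepsilon$, the running time is polynomial in the input length, $1/\gamma$
and $\log(1/\varepsilon)$. Basin probabilities, which are noncomputable in
general bimatrix games, can therefore be estimated in randomized polynomial
time. The proofs show that a typical trajectory does only a polynomial amount
of mixing over its entire life. Strict complementarity cannot be dropped: in
supermodular games with $1/\gamma$ polynomially bounded, approximating a basin
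probability is PSPACE-hard.
\end{abstract}

\section{Introduction}
Knowing the strict equilibria of a game does not tell us which of them learning
will select. Under replicator dynamics the answer depends on the initial state,
and a prior on initial states turns it into a distribution over equilibria.
Hirota \cite{Hirota2026a} gives a payoff-based certificate for convergence to a
specified strict equilibrium. Every trajectory in the basin satisfies it
eventually, but no bound is given on the work needed to get that far. In
arbitrary games there is no computable bound, because basin probabilities can
be noncomputable \cite{Hirota2026b}. This leaves open the games in which basins
are most often used to select an equilibrium, those with a potential or with
strategic complementarities. We show that in large classes of these games,
almost the entire basin can be certified efficiently.

\paragraph{Contributions.}
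\begin{enumerate}
\item \emph{Equilibrium selection in polynomial time.} Consider a polymatrix
potential game or a strictly supermodular game with payoff gap $\gamma$. One
algorithm, which never gives a wrong answer, finds the limit from all but an
$\varepsilon$ fraction of initial states in time polynomial in the input
length, $1/\gamma$ and $\log(1/\varepsilon)$. It yields exact samples of the
selected equilibrium, and estimates of basin probabilities and expected payoffs
(Theorem~\ref{thm:main}).
\item \emph{A cost measure other than time.} In any game without ties, the cost
of certifying a trajectory is polynomial in its \emph{mixing integral}, the
probability placed on nonleading actions integrated over all time
(Theorem~\ref{thm:algorithm}). Elapsed time can be exponentially larger
(Proposition~\ref{prop:example}).
\item \emph{Tail bounds.} In both families the mixing integral is polynomially
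bounded with overwhelming probability. For potential games this follows from
volume preservation (Theorem~\ref{thm:potential}). For supermodular games it
follows from a comparison principle and an approximate scaling symmetry
(Theorem~\ref{thm:super}).
\item \emph{Hardness.} If complementarities are allowed to vanish, it is
PSPACE-hard to distinguish basin probability $0.9$ from $0.1$
(Theorem~\ref{thm:hard}). In potential games, replacing $1/\gamma$ by
$\log(1/\gamma)$ would make PLS tractable (Remark~\ref{rem:gap}).
\end{enumerate}

\paragraph{Related work.}
The closest positive result is \cite[Theorem~1]{Hirota2026b}, which computes
basin probabilities when one of two players has at most two actions. It states
no running time. The same theorem gives a fixed $3\times m$ game with a
noncomputable basin probability; undecidability of reachability for replicator
dynamics goes back to \cite{Andrade2023}. Panageas and Piliouras
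\cite{PanageasPiliouras2016} define the average price of anarchy by weighting
equilibria with their basin volumes. They prove pointwise convergence in
network coordination and linear congestion games, and compute or bound the
volumes in particular families. Kleinberg, Piliouras and Tardos
\cite{Kleinberg2009} show that unstable mixed equilibria of congestion games
are avoided from almost every initial state. Biggar, Papadimitriou and
Piliouras \cite[Conjecture~6.3]{Biggar2026} ask for a polynomial-time algorithm
that finds the limit attractor from a given state. Theorem~\ref{thm:main}
supplies one for typical states in the two families, with the stated dependence
on $\gamma$. Exponentially slow learning in potential games is known for
fictitious play \cite{Panageas2023} and regularized learning
\cite{Anagnostides2026}.

Several ingredients come from earlier work. Volume preservation is classical
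\cite{EshelAkin1983,Flokas2020}. Jin et al.\ \cite{Jin2017} show that the set of
points stuck near a saddle is thin by comparing two points along an unstable
direction. Their method injects fresh noise at each saddle, whereas here the
only randomness is in the initial state. Cooperative comparison
\cite{HirschSmith2006} underlies the certificates of \cite{Hirota2026a} and the
convergence of stochastic fictitious play in supermodular games
\cite{HofbauerSandholm2002}. The classical generic convergence theorems for
such systems give no rates and require precompact orbits, which log ratios do
not have. The hardness proof uses dual-rail circuits \cite{Goldschlager1977}
and was suggested by the long transients of ring networks \cite{Horikawa2009}.

\section{Certificates from the mixing integral}\label{sec:algorithm}
We first reduce the cost of certifying a trajectory to a single number attached
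to it (Theorem~\ref{thm:algorithm}). This part uses neither a potential nor an
order on actions.

Player $i\in\{1,\dots,N\}$ has actions $S_i=\{0,\dots,n_i-1\}$, where
$N,n_i\ge2$. Put $n=\sum_in_i$. The payoffs $u_i$ take values in $[-1,1]$ and
are extended multilinearly, and $v_{ia}(x)=u_i(a,x_{-i})$. We write replicator
dynamics in terms of scores:
\begin{equation}\label{eq:replicator}
 \dot z_{ia}=v_{ia}(x),\qquad x_{ia}=\frac{e^{z_{ia}}}{\sum_be^{z_{ib}}}.
\end{equation}
The prior $\nu$ is the product of the uniform distributions on the simplices,
and the \emph{basin probability} of an equilibrium is the $\nu$-measure of the
initial states converging to it. Throughout, $R\ge1$ bounds the initial log
ratios $|z_{ia}-z_{ib}|$, so that $R+2t$ bounds them at time $t$. Each initial
log ratio is logistic under $\nu$. Hence a given $R$ fails to be such a bound
with probability at most $n^2e^{-R}$.

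The game has \emph{gap} $\gamma\in(0,1]$ if
\[
 |u_i(a,s_{-i})-u_i(b,s_{-i})|\ge\gamma
 \qquad\text{for all $i$, all $a\ne b$ and all pure $s_{-i}$.}
\]
Every pure equilibrium is then strict. The input $\Gamma$ lists $\gamma$ and
gives each $u_i$ as a sum of rational tables, each indexed by the actions of
some subset of the players. This covers normal-form, polymatrix and graphical
games. Its bit length is $\|\Gamma\|\ge n$. The symbol $\poly$ denotes a
polynomial with absolute coefficients and degree.

\paragraph{Leaders and mixing.}
A player's \emph{leader} is an action of largest probability. Define
\[
 \mu_i=1-\max_ax_{ia},\qquad \mu=\sum_i\mu_i,\qquad
 \I=\int_0^\infty\mu(x(t))\,dt.
\]
We call $\I$ the \emph{mixing integral}. If $s$ is the profile of leaders at
$z$, then
\begin{align}
 \mu_i(z')&\le e^{2\|z'-z\|_\infty}\mu_i(z),\label{eq:harnack}\\
 |v_{ia}(x)-v_{ia}(s)|&\le2\textstyle\sum_{j\ne i}\mu_j,\label{eq:pure}\\
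 \|D_zv\cdot h\|_\infty&\le4\mu\|h\|_\infty.\label{eq:lipschitz}
\end{align}
The first bound holds because no probability changes by more than the factor
shown. In particular, $|\dot\mu_i|\le2\mu_i$ almost everywhere. The second is a
union bound. For the third, the derivative of $v_{ia}$ is a sum over $j\ne i$
of covariances under $x_j$ between a function bounded by $1$ and $h_j$.
Subtracting $h_{js_j}$ from $h_j$ bounds each by $4\mu_j\|h\|_\infty$.

Set $\eta=\gamma/8$. A \emph{pure phase} is a maximal time interval on which
$\mu<\eta$. The leaders are constant on it. The phase is \emph{transient} if
they do not form an equilibrium, and \emph{deep} if $\mu<\eta/2$ somewhere on
it. The \emph{capture time} $\tau$ is the start of the first nontransient
phase, or $\infty$ if there is none.

\begin{lemma}\label{lem:phases}
In a game with gap $\gamma$, the following hold.
\begin{enumerate}
\item[(a)] On a pure phase, every log ratio is monotone with speed at least
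$\gamma/2$. A nontransient phase never ends and contributes at most $1$ to
$\I$, and the trajectory converges to its leaders.
\item[(b)] Each deep transient phase contributes at least $\eta/4$ to $\I$.
\item[(c)] Suppose that $T\le\tau$ is finite, that $\{t\le T:\mu\ge\eta/2\}$
has measure at most $M$, and that there are at most $K$ deep transient phases.
Then $R+2T\le(R+2M)(5/\gamma)^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:pure}, each payoff difference on a phase is within
$4\eta=\gamma/2$ of its value at the leaders. If these form an equilibrium, all
ratios of nonleaders to leaders decay at rate at least $\gamma/2$, and their
sum starts below $2\eta$. This proves (a).

On a transient phase that starts at time $t$, some nonleader gains at rate at
least $\gamma/2$ from a deficit of at most $R+2t$. The phase therefore ends
within time $2(R+2t)/\gamma$, with $\mu=\eta$. If it is deep, the inequality
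$|\dot\mu|\le2\mu$ gives (b). Finally, each transient phase multiplies $R+2t$
by at most $5/\gamma$, and $\mu\ge\eta/2$ outside the deep phases. This gives
(c).
\end{proof}

Thus $\I<\infty$ exactly when the trajectory converges to a pure equilibrium.
The condition $\mu<\eta$ at an equilibrium is a crude version of the invariant
boxes in \cite[Proposition~6.2]{Hirota2026a}.

\paragraph{Idea of the algorithm.}
While all leaders are far ahead, the scores move along a line, and the whole
stretch can be crossed in one step. By \eqref{eq:lipschitz}, errors are
amplified by $e^{O(\I)}$ however much time passes.

\begin{theorem}\label{thm:algorithm}
There is an algorithm that receives a game with gap $\gamma$ and reads the
initial log ratios to whatever precision it requests. If it halts, it outputs a
pure equilibrium and a box around the initial state, every point of which
converges to that equilibrium. If $\I<\infty$, it halts within
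$\poly(\|\Gamma\|,1/\gamma,\I,\log R)$ bit operations.
\end{theorem}
\begin{proof}
The time-one map of \eqref{eq:replicator} can be computed to accuracy $2^{-b}$
in time polynomial in $\|\Gamma\|$, $b$ and the bit length of the state.
Indeed, on a complex polydisc of radius $c/N$ around any real point, with $c$ a
small constant, each $x_i$ is holomorphic with $\ell^1$ norm $1+O(1/N)$. Hence
$v=O(1)$ there. So $O(N)$ Taylor steps of order $O(b+N)$ suffice, and their
coefficients are obtained by power series arithmetic (see also
\cite{PoulyGraca2016}).

Fix an integer $b$ with $ne^{2-b}<\eta$. A \emph{run} maintains an integer time
$t$, a rational vector $\hat z$ and a bound $\rho\ge\|z(t)-\hat z\|_\infty$.
It starts with $\rho=2^{-b}$ and aborts as soon as $\rho\ge1$. Let $s$ be the
leaders of $\hat z$. Say that $s$ \emph{leads by $b$} at a score vector if each
$s_i$ exceeds all other actions of player $i$ by at least $b$. The run
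repeatedly applies the first of the following rules that is available.
\begin{enumerate}
\item \emph{Stop.} If $s$ is an equilibrium and leads by $b$ at $\hat z$,
output $s$.
\item \emph{Jump.} If $s$ leads by $b$ at $\hat z+\theta v(s)$ for all
$\theta\in[0,1]$, let $h$ be the largest integer for which this holds on
$[0,h]$. Add $h$ to $t$, $hv(s)$ to $\hat z$, and $2ne^{2-b}h$ to $\rho$.
\item \emph{Unit step.} Replace $\rho$ by $\rho\exp(4e^4\mu(\hat z))+2^{-b}$.
Then advance $\hat z$ by the time-one map, computed to accuracy $2^{-b}$, and
add $1$ to $t$.
\end{enumerate}
Each update of $\rho$ is rounded up by at most $2^{-b}$.

These rules are sound. While the error is below $1$, a lead of $b$ in the
approximation implies $\mu\le ne^{2-b}<\eta$ for the true state. This justifies
stopping, by Lemma~\ref{lem:phases}(a). It also justifies the new error bound
after a jump that does not abort, by \eqref{eq:pure} and continuity. During a
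unit step, the solutions from $z(t)$ and $\hat z$ both stay within distance $2$
of $\hat z$, so \eqref{eq:harnack}, \eqref{eq:lipschitz} and Gronwall's
inequality apply. The argument covers every initial vector within $2^{-b}$ of
the first $\hat z$, which gives the box.

Now assume $\I<\infty$. Lemma~\ref{lem:phases} applies with $K=4\I/\eta$ and
$M=2\I/\eta$, so $\log(R+2\tau)\le\poly(\I,1/\gamma,\log R)$. Throughout a unit
step, some true nonleader is within $b+6$ of its leader. By
Lemma~\ref{lem:phases}(a), this can last at most $2n(b+6)/\gamma$ in each deep
phase. Hence there are at most
\[
 M+2(K+1)n(b+6)/\gamma
\]
unit steps. Each jump is followed by a unit step or an abort. Jumps that do not
abort lie in transient phases, so their lengths sum to at most $\tau$. A jump
that aborts has length at most $(R+2\tau+2)/\gamma$. Thus every run ends after
polynomially many steps, on numbers of polynomial length.

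By \eqref{eq:harnack}, the true value of $\mu$ during a unit step is at least
$e^{-4}\mu(\hat z)$. The factors multiplying $\rho$ therefore have product at
most $\exp(4e^8\I)$, and
\[
 \rho\le e^{O(\I)}\,2^{-b}\,\poly(n,1/\gamma,\I,b)\,(R+2\tau).
\]
No abort occurs once $b\ge\poly(n,1/\gamma,\I,\log R)$. The algorithm doubles
$b$ until a run stops.
\end{proof}

\section{Example: exponentially late capture}\label{sec:example}
The jumps are necessary. The following game is covered by our results, but
following its trajectories in bounded time steps would take exponentially long.

\begin{proposition}\label{prop:example}
There are polymatrix potential games with $n\to\infty$, gap $\Omega(1/n)$ and a
unique equilibrium, in which $\tau\ge\exp(n^{1/4})$ with probability tending to
$1$.
\end{proposition}
\begin{proof}
Take $K$ \emph{dominoes} $s_k\in\{0,1\}$ and $K^4$ \emph{inhibitors}
$r_l\in\{0,1\}$. Each player receives the terms involving it in
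\[
 \sum_{k<K}w_ks_ks_{k+1}-\sum_k\theta_ks_k
 -\Bigl(\sum_lr_l\Bigr)\Bigl(1+\sum_ks_k\Bigr),
\]
where $w_k=4K-2k$, $\theta_1=-\frac12$, and $\theta_k=w_{k-1}-\frac12$ for
$k\ge2$. Unilateral differences are at least $\frac12$ in absolute value.
Dividing the payoffs by $O(K^4)$ normalizes them and only slows time, so we
work with the undivided payoffs. Iterated dominance leaves $r_l=0$ and $s_k=1$
for all $l,k$.

With probability tending to $1$, a third of the inhibitors start above
probability $\frac12$ and every domino has log odds at most $K$. Those
inhibitors stay above $\frac14$ until $t_0=1/(K+1)$. For large $K$, all
dominoes then have log odds below $-K^2$ at time $t_0$.

Let $t_k$ be the first later time at which domino $k$ has probability
$1/(16K)$. For $k\ge2$, its log odds fall at rate at least $K$ while its
neighbours are below that level. Hence $t_1<t_2<\cdots$. Between $t_0$ and
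$t_k$, its log odds rise at rate at most $1$. Therefore $t_1-t_0\ge1$ and
$t_k-t_{k-1}\ge K(t_{k-1}-t_0)$, which gives $\tau\ge t_K\ge K^{K-1}$.
\end{proof}

\section{Polymatrix potential games}\label{sec:potential}
We now bound the mixing integral when $u_i(s)=\sum_{j\ne i}A^{ij}(s_i,s_j)$ and
the game has an exact potential $\Phi$ \cite{MondererShapley1996}. The latter
means that a unilateral deviation changes $\Phi$ and the deviator's payoff by
the same amount. The values of $\Phi$ lie in an interval of length $2N$, which
we take to contain $0$. With $\bar v_i=\sum_ax_{ia}v_{ia}$,
\begin{equation}\label{eq:ascent}
 \dot\Phi=\sum_{i,a}x_{ia}(v_{ia}-\bar v_i)^2
 =\sum_i\sum_{a<b}x_{ia}x_{ib}(v_{ia}-v_{ib})^2.
\end{equation}
Volume refers to Lebesgue measure in the coordinates
$\zeta_{ia}=z_{ia}-z_{i0}$, $a\ne0$. The flow preserves it, because
$\dot\zeta_i$ does not depend on $\zeta_i$. In these coordinates $\nu$ has
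density $\prod_i(n_i-1)!\prod_{i,a}x_{ia}\le1$.

\paragraph{Idea of the proof.}
A mixed trajectory raises the potential unless it stalls near a saddle. The
states that stall for time $\ell$ form a set of relative volume
$e^{-\ell/\poly}$. The potential also limits the number of deep phases, so the
trajectory lives in a region of volume only $e^{\poly}$. A polynomial $\ell$
then makes it unlikely that any stall ever occurs.

\paragraph{Gradient coordinates.}
Let $w_{ia}=\sqrt{x_{ia}}$, so that $w$ lies on a product of unit spheres.
Define $\Psi(w)=\frac14\Phi\bigl((w_{ia}^2/|w_i|^2)_{i,a}\bigr)$, with
Euclidean norms. On the spheres,
\[
 \dot w_{ia}=\tfrac12w_{ia}(v_{ia}-\bar v_i)=\partial_{ia}\Psi(w),
 \qquad |\dot w|^2=\tfrac14\dot\Phi.
\]
Since $\Phi$ is multilinear and bounded by $2N$ at pure profiles, some
$\Theta=\poly(n)\ge1$ bounds the norms of the second and third derivatives of
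$\Psi$ within distance $\frac12$ of the spheres. For an integer $\ell\ge1$ and
a small absolute constant $c>0$, set
\[
 \beta=\frac{\gamma}{128n},\qquad \lambda=\frac{\beta\gamma^2}{48n},\qquad
 r=\frac{c\lambda}{\Theta^2\ell},\qquad \delta=\frac{r^2}{\ell}.
\]
A state is a \emph{stall} if $\mu\ge\eta/16$ there and $\Phi$ increases by at
most $\delta$ during the next $\ell$ time units.

\begin{lemma}\label{lem:stall}
For $Q\ge1$, the stalls with $\|\zeta\|_\infty\le Q$ have volume at most
$6n^2\sqrt{2\Theta/\lambda}\,(2Q+2)^ne^{-\lambda\ell/4}$.
\end{lemma}
\begin{proof}
Let $z$ be a stall, with corresponding $x$ and $w$. By Cauchy--Schwarz, its
trajectory stays within $r$ of $w$ until time $\ell$. At some time in this
interval its speed is at most $r$. Hence $|\nabla\Psi(w)|\le2\Theta r$.

\emph{An unstable direction.}
Since $\mu\ge\eta/16$, some player $i$ has two actions $a,a'$ of probability at
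least $\beta$. The gradient bound gives $|v_{ia}-v_{ia'}|\le\gamma/2$. Write
\[
 u_i(a,s_{-i})-u_i(a',s_{-i})=\sum_{j\ne i}\Delta_j(s_j).
\]
Under $x_{-i}$ this sum has absolute value at least $\gamma$ and mean at most
$\gamma/2$ in absolute value. Its variance $\sum_j\Var\Delta_j$ is therefore at
least $3\gamma^2/4$. Each $\Delta_j$ differs from its mean $\bar\Delta_j$ by at
most $4$, so some $j$ and $b$ satisfy
$x_{jb}|\Delta_j(b)-\bar\Delta_j|\ge\gamma^2/(6n)$. Put
\[
 h_{ab}=\Phi(a,b)-\Phi(a,x_j)-\Phi(x_i,b)+\Phi(x_i,x_j),
\]
with the other players held at $x$. Then
$h_{ab}-h_{a'b}=\Delta_j(b)-\bar\Delta_j$. After possibly exchanging $a$ and
$a'$, there is a sign $\sigma$ with
\begin{equation}\label{eq:direction}
 \sigma x_{ia}x_{jb}h_{ab}\ge4\lambda.
\end{equation}

Let $e=e_{ia}+\sigma e_{jb}$ in score space, and let $W(\theta)$ be the point
of the spheres corresponding to $z+\theta e$. Direct differentiation gives
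$|W'|,|W''|\le1$ and
\[
 \frac{d^2\Phi}{d\theta^2}\Big|_{\theta=0}=2\sigma x_{ia}x_{jb}h_{ab}
 +x_{ia}(1-2x_{ia})(v_{ia}-\bar v_i)+x_{jb}(1-2x_{jb})(v_{jb}-\bar v_j).
\]
The last two terms are $O(\Theta r)$. With $H=D^2\Psi(w)$, the chain rule gives
\begin{equation}\label{eq:curvature}
 W'(0)^\top HW'(0)\ge2\lambda-O(\Theta r)\ge\lambda.
\end{equation}

\emph{Two nearby stalls.}
Suppose that $z+\theta e$ is also a stall, where $0<\theta\le r$. Let $Y(t)$ be
the difference between the two trajectories in the coordinates $w$. Both stay
within $2r$ of $w$, so $\dot Y=(H+E(t))Y$ with $\|E(t)\|\le2\Theta r$.
We have $Y(0)=\theta(W'(0)+O(r))$ and $|Y(0)|\le\theta$. By
\eqref{eq:curvature}, the Rayleigh quotient $q=Y^\top HY/|Y|^2$ starts above
$3\lambda/4$, and $|Y(0)|\ge\theta\sqrt{\lambda/(2\Theta)}$. Since $H$ is
symmetric,
\[
 \dot q=\frac{2|(H-q)Y|^2+2\langle(H-q)Y,EY\rangle}{|Y|^2}\ge-8\Theta^2r.
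\]
For small $c$, it follows that $q\ge\lambda/2$ and
$\frac{d}{dt}\log|Y|\ge\lambda/4$ on $[0,\ell]$. But $|Y(\ell)|\le3r$, so
\[
 \theta\le\theta_0:=3r\sqrt{2\Theta/\lambda}\,e^{-\lambda\ell/4}.
\]

\emph{Volume.}
Let $Z_e$ be the set of stalls with $\|\zeta\|_\infty\le Q$ that satisfy
\eqref{eq:direction} for the direction $e$. At most $2n^2$ such sets cover the
stalls in question. For every state $z$, the set
$\{\theta\in[0,r]:z+\theta e\in Z_e\}$ has diameter at most $\theta_0$.
Integrating over the cube $\|\zeta\|_\infty\le Q+1$ gives
$r\operatorname{vol}Z_e\le\theta_0(2Q+2)^n$.
\end{proof}

\begin{theorem}\label{thm:potential}
In a polymatrix potential game with gap $\gamma$, for every
$\varepsilon\in(0,1)$,
\[
 \nu\bigl(\I>\poly(n,1/\gamma,\log(2/\varepsilon))\bigr)\le\varepsilon.
\]
\end{theorem}
\begin{proof}
On a pure phase, \eqref{eq:ascent} and Lemma~\ref{lem:phases}(a) give
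$\dot\Phi\ge\gamma^2\mu/8$. All pure phases together thus contribute at most
$16N/\gamma^2$ to $\I$. By Lemma~\ref{lem:phases}(b), there are at most
$K=512N/\gamma^3$ deep transient phases. Set
\[
 R=\log(2n^2/\varepsilon),\qquad M=2N\ell/\delta,\qquad
 T=\bigl\lceil(R+2M)(5/\gamma)^K\bigr\rceil.
\]
The initial log ratios are bounded by $R$ except with probability
$\varepsilon/2$. By volume preservation, the density bound and
Lemma~\ref{lem:stall}, the probability that they are bounded by $R$ and the
state is a stall at some integer time in $[0,T]$ is at most
\[
 (T+1)\,6n^2\sqrt{2\Theta/\lambda}\,(2R+4T+2)^ne^{-\lambda\ell/4}.
\]
Here $\log T\le\poly(n,1/\gamma)+O(\log(R\ell))$. Hence some
$\ell\le\poly(n,1/\gamma)\log(2/\varepsilon)$ makes this probability at most
$\varepsilon/2$.

Consider a trajectory outside both exceptional events. If $t\le T$ and
$\mu(t)\ge\eta/2$, then $\mu(\lfloor t\rfloor)\ge\eta/16$. So $\Phi$ increases
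by more than $\delta$ on $[\lfloor t\rfloor,\lfloor t\rfloor+\ell]$. Choosing
such intervals greedily covers $\{t\le T:\mu\ge\eta/2\}$ by at most $2N/\delta$
of them, so this set has measure at most $M$. Lemma~\ref{lem:phases}(c) now
excludes $T\le\tau$. Therefore $\tau<T$ and $\I\le16N/\gamma^2+NM$.
\end{proof}

\section{Strictly supermodular games}\label{sec:super}
This section obtains the same bound without a potential and without the
polymatrix assumption. A game is \emph{supermodular} \cite{MilgromRoberts1990}
if all cross differences
\[
 u_i(a+1,b+1,s_{-ij})-u_i(a,b+1,s_{-ij})-u_i(a+1,b,s_{-ij})+u_i(a,b,s_{-ij})
\]
are nonnegative, where the first two arguments are the actions of players
$i\ne j$. It is \emph{$\gamma$-supermodular} if they are all at least $\gamma$.

\paragraph{The cooperative system.}
Use the coordinates $\xi_{ia}=z_{i,a+1}-z_{ia}$, and let $J(t)$ be the Jacobian
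of the vector field along the trajectory. Let $s_j$ have law $x_j$, and write
$\chi_{jb}=1\{s_j>b\}$. Changing $\xi_j$ by $h_j$ changes $\log x_{j,s_j}$ by
$\sum_bh_{jb}\chi_{jb}$ plus a constant. Therefore
\begin{equation}\label{eq:jacobian}
 (Jh)_{ia}=\sum_{j\ne i}\sum_c\alpha_{ia,jc}
 \Cov\Bigl(\chi_{jc},\sum_bh_{jb}\chi_{jb}\Bigr),
\end{equation}
where $\alpha_{ia,jc}\in[\gamma,4]$ is an average of cross differences. Define
\[
 \langle h\rangle_j=\Cov\Bigl(s_j,\sum_bh_{jb}\chi_{jb}\Bigr),\qquad
 m_j=\mathbb E s_j,\qquad V_j=\langle\one\rangle_j=\Var s_j\ge\mu_j/2.
\]
Every $\Cov(\chi_{jc},\chi_{jb})$ is nonnegative. Hence $J\ge0$ entrywise,
$\dot m_j=\langle\dot\xi\rangle_j$, $|\dot m_j|\le2V_j$, and for $h\ge0$,
\begin{equation}\label{eq:spread}
 (Jh)_{ia}\ge\gamma\sum_{j\ne i}\langle h\rangle_j,\qquad
 \langle h\rangle_j\ge V_j\min_bh_{jb}.
\end{equation}
Let $d(t)$ be the derivative of $\xi(t)$ with respect to the initial state in
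the direction $\one$. It solves $\dot d=Jd$ with $d(0)=\one$, so all its
coordinates are nondecreasing. Write $D(t)$ for the smallest one.

\paragraph{Idea of the proof.}
Velocities are bounded, so the sensitivity $d$ grows at most linearly on
average. On the other hand, rescaling time and scores together is almost a
symmetry when play is nearly pure. Its generator $y=t\dot\xi-\xi$ almost solves
the same equation as $d$, and has size of order $t$. Whenever play moves both
up and down, there is cancellation in $y$ but none in $d$. A trajectory that
keeps moving therefore has superlinear sensitivity, and such trajectories are
rare.

\begin{lemma}\label{lem:sensitivity}
In a $\gamma$-supermodular game with gap $\gamma$, for every $T\ge1$,
\[
 \mathbb E_\nu D(T)\le3n^2T,\qquad
 \int_0^T\mu\,dt\le\poly(n,1/\gamma)\,(1+\log D(T)).
\]
\end{lemma}
\begin{proof}
The density of $\nu$ in the coordinates $\xi$ is proportional to
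$\prod_{i,a}x_{ia}$. Its logarithmic derivative in the direction $\one$ is
$\sum_{i,a}(a-m_i)$, which is at most $n^2$ in absolute value. As a function of
the initial state, $f=\xi_{10}(T)-\xi_{10}(0)$ is bounded by $2T$ and has
bounded derivatives. Its derivative in the direction $\one$ is $d_{10}(T)-1$.
Integration by parts gives $\mathbb E_\nu d_{10}(T)\le1+2n^2T$.

For the second bound, let $c_0=\eta/(8n)$ and consider an interval on which
$\int\mu=3n^2/\gamma$. Its length is at least $1$. We claim that two players
have $\int\mu_j\ge c_0$ on it. Otherwise, for some $i$, all $j\ne i$ have
$\int\mu_j<c_0$, and $\mu_j<8c_0$ throughout by \eqref{eq:harnack}. Their
leaders are then constant, and by \eqref{eq:pure} every log ratio of player $i$
is monotone with speed at least $\gamma/2$. Since
$\mu_i\le\sum_{a<b}e^{-|z_{ia}-z_{ib}|}$, this gives $\int\mu_i\le2n^2/\gamma$
and $\int\mu<3n^2/\gamma$, a contradiction.

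Every player is different from one of the two players just found. By
\eqref{eq:spread}, $D$ is therefore multiplied by at least $1+\gamma c_0/2$ on
each such interval.
\end{proof}

Fix a horizon $T\ge e$ and define, for $0\le t\le T$,
\[
 L=\frac{12n^3\log T}{\gamma},\qquad g(t)=L\Bigl(2-\frac tT\Bigr),\qquad
 y=t\dot\xi-\xi,\qquad \Lambda(t)=\min_{i,a}\frac{d_{ia}}{|y_{ia}|+g}.
\]

\begin{lemma}\label{lem:scaling}
Fix $t'\in[0,T]$, and let $p^\pm=d-\Lambda(t')g\one\pm\Lambda(t')y$. On
$[t',T]$ both vectors are nonnegative, and for all $j\ne i$ and all $a$,
\begin{equation}\label{eq:gain}
 \dot p^\pm_{ia}\ge2\gamma\Lambda(t')\,t\,[\pm\dot m_j]_+,\qquad
 \dot p^\pm_{ia}\ge\gamma V_j\min_bp^\pm_{jb}.
\end{equation}
In particular, $\Lambda$ is nondecreasing.
\end{lemma}
\begin{proof}
Since $\ddot\xi=J\dot\xi$, we have $\dot y=Jy+J\xi$. To bound the last term,
put $E_j=\sum_c|\Cov(\chi_{jc},\log x_{j,s_j})|$. Subtract the leader's log
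probability inside each covariance, and use $x\log(1/x)\le x\log T+1/T$. This
gives
\[
 E_j\le n(\mu_j\log T+n/T)\le2nV_j\log T+n^2/T.
\]
Equation~\eqref{eq:jacobian} shows that $|(J\xi)_{ia}|\le4\sum_{j\ne i}E_j$.
Also $|\langle\xi\rangle_j|\le E_j$. By \eqref{eq:spread} and the choice of
$L$, we have $6\sum_{j\ne i}E_j\le L(J\one)_{ia}+L/T$. Writing
$\Lambda=\Lambda(t')$, we obtain
\[
 \dot p^\pm_{ia}=(Jp^\pm)_{ia}+\Lambda\bigl(g(J\one)_{ia}+L/T\pm(J\xi)_{ia}\bigr)
 \ge(Jp^\pm)_{ia}+2\Lambda\sum_{j\ne i}E_j.
\]
Both vectors are nonnegative at $t'$, and $J\ge0$, so they stay nonnegative.
The second inequality in \eqref{eq:gain} follows from \eqref{eq:spread}. For
the first, $p^\pm=p^\mp\pm2\Lambda y$ gives
\[
 \langle p^\pm\rangle_j\ge2\Lambda[\pm\langle y\rangle_j]_+
 =2\Lambda\bigl[\pm(t\dot m_j-\langle\xi\rangle_j)\bigr]_+
 \ge2\Lambda\bigl(t[\pm\dot m_j]_+-E_j\bigr).
\]
Apply \eqref{eq:spread} again, and use $\gamma\le1$.
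\end{proof}

\begin{theorem}\label{thm:super}
In a $\gamma$-supermodular game with gap $\gamma$, for every
$\varepsilon\in(0,1)$,
\[
 \nu\bigl(\I>\poly(n,1/\gamma)\log(2/\varepsilon)\bigr)\le\varepsilon.
\]
\end{theorem}
\begin{proof}
The horizon $T$ will be chosen at the end. Let $R=\log(2n^2/\varepsilon)$. By
Lemma~\ref{lem:sensitivity} and Markov's inequality, with probability at least
$1-\varepsilon$ the initial log ratios are bounded by $R$ and
\begin{equation}\label{eq:typical}
 D(T)\le6n^2T/\varepsilon,\qquad
 \int_0^T\mu\,dt\le I_0:=\poly(n,1/\gamma)\log(T/\varepsilon).
\end{equation}
We show that such a trajectory has $\tau\le T$. Suppose not, and set
\[
 \kappa=\frac{\gamma}{8n},\qquad B=\frac{50}{\gamma^2},\qquad
 t_0=\max\{R,L,4I_0/\kappa\}.
\]
An \emph{epoch} is an interval $[t,Bt]\subseteq[t_0,T]$.

\emph{Step 1: in each epoch, $m_j$ oscillates by at least $\frac12$ for two
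players $j$.}
Call a time \emph{clean} if $\mu<\kappa$. The unclean times in $[0,T]$ have
measure at most $t/4$. At a clean time, each $m_j$ is within $\frac18$ of the
leader of player $j$. If the claim fails, then all players other than some $i$
have fixed leaders $s_{-i}$ at the clean times of the epoch. By
\eqref{eq:pure}, the integral of $|v_{ia}(x)-u_i(a,s_{-i})|$ over the epoch is
at most $2I_0+t/2\le t$. Let $s_i$ be the best reply to $s_{-i}$. For
$a\ne s_i$ and $t'$ in the epoch,
\[
 z_{is_i}(t')-z_{ia}(t')\ge-3t+\gamma(t'-t)-2t,
\]
which is positive for $t'\ge t_1=7t/\gamma$. Thus the leaders are $s$ at all
clean times in $[t_1,Bt]$. Since $\tau>T$, the profile $s$ is not an
equilibrium, and some player has a better reply. The same estimate, started at
$t_1$, puts this reply ahead of that player's action in $s$ throughout
$[49t/\gamma^2,Bt]$. This interval contains a clean time, a contradiction.

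\emph{Step 2: play reverses direction.}
For an interval, let $U^\pm=\sum_j\int[\pm\dot m_j]_+\,dt$. Every epoch has
$U^++U^-\ge1$. Among any $2n$ consecutive epochs, there are two adjacent ones
whose union has both $U^+\ge\frac14$ and $U^-\ge\frac14$. Otherwise one fixed
sign would have $U^\pm<\frac14$ in all of them. Then $\sum_jm_j\in[0,n]$ would
move by more than $\frac12$ in the same direction $2n$ times, which is
impossible.

\emph{Step 3: a reversal increases $\Lambda$.}
Let $[t,B^2t]$ be such a union, followed by one more epoch. Apply
Lemma~\ref{lem:scaling} at time $t$, and fix a sign. Some $j$ has
$\int[\pm\dot m_j]_+\ge1/(4n)$ on the union. By the first inequality in
\eqref{eq:gain}, from time $B^2t$ on, every coordinate of $p^\pm$ belonging to
a player other than $j$ is at least $\gamma\Lambda(t)t/(2n)$. By Step~1, one of
those players, say $i$, has $\int V_i\ge\frac14$ in the following epoch. The
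second inequality in \eqref{eq:gain} then carries the gain back to player $j$.
Combining the two signs, at time $B^3t$ we have
\begin{equation}\label{eq:surplus}
 d_{ia}-\Lambda(t)(|y_{ia}|+g)\ge\frac{\gamma^2\Lambda(t)\,t}{8n}
 \qquad\text{for all }i,a.
\end{equation}
At that time $|y_{ia}|+g\le7B^3t$. Hence
$\Lambda(B^3t)\ge(1+c_1)\Lambda(t)$, where $c_1=\gamma^2/(56nB^3)$.

\emph{Step 4: choice of $T$.}
Take $T$ with $t_0\le\sqrt T$. Then $[t_0,T]$ contains
$k=\lfloor\log T/((4n+2)\log B)\rfloor$ consecutive blocks of $2n+1$ epochs,
the last ending at $T$. Each block multiplies $\Lambda$ by at least $1+c_1$,
and $\Lambda(0)\ge1/(R+2L)$. Using \eqref{eq:surplus} in the last block gives
\[
 D(T)\ge\frac{\gamma^2(1+c_1)^{k-1}}{8n(R+2L)B^{2n+1}}\,T.
\]
The quantities $L$ and $t_0$ are only logarithmic in $T$, while $(1+c_1)^k$
grows like $T^{1/\poly(n,1/\gamma)}$. So for a suitable
$\log T=\poly(n,1/\gamma)\log(2/\varepsilon)$, we have $t_0\le\sqrt T$ and the
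last display contradicts \eqref{eq:typical}. Thus $\tau\le T$, and
$\I\le I_0+1$ by Lemma~\ref{lem:phases}(a).
\end{proof}

\section{Basin probabilities in polynomial time}\label{sec:main}
Combining the algorithm with the two tail bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ have gap $\gamma$ and be either a polymatrix potential game or a
$\gamma$-supermodular game. Let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] On a set of initial states of probability at least $1-\varepsilon$,
the algorithm of Theorem~\ref{thm:algorithm} finds and certifies the limiting
pure equilibrium in time $\poly(\|\Gamma\|,1/\gamma,\log(2/\varepsilon))$.
\item[(b)] The equilibrium selected under $\nu$ can be sampled exactly in
expected time $\poly(\|\Gamma\|,1/\gamma)$.
\item[(c)] The basin probability of a given pure equilibrium, and each player's
expected limiting payoff, can be estimated within $\varepsilon$ with confidence
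$1-\delta$ in time $\poly(\|\Gamma\|,1/\gamma,1/\varepsilon,\log(2/\delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:algorithm}, \ref{thm:potential}
and~\ref{thm:super}, together with the tail bound for $R$. For (b), take
$z_{ia}(0)=\log(-\log U_{ia})$ with independent uniform $U_{ia}$, which gives
the law $\nu$. Generate the bits of $U_{ia}$ as they are needed. Except with
probability $\varepsilon$, accuracy $2^{-b}$ requires
$O(b+\log(n/\varepsilon))$ bits of each. Applying (a) with
$\varepsilon=2^{-k}$ and summing over $k$ bounds the expected time. For (c),
average $O(\varepsilon^{-2}\log(2/\delta))$ samples and apply Hoeffding's
inequality. Each sample is cut off at a time that it exceeds with probability
at most $\varepsilon/8$.
\end{proof}

Part (c) estimates the expected welfare that enters the average price of
anarchy of \cite{PanageasPiliouras2016}. It applies to network coordination
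games on arbitrary graphs. It also applies to congestion games with affine
costs and explicitly listed strategies, since their payoffs are sums of
pairwise terms.

\begin{remark}[Other priors]
For a prior whose density relative to $\nu$ is at most $W$, replace
$\varepsilon$ by $\varepsilon/W$ in (a). The extra cost is polynomial in
$\log W$. In particular, if an arbitrary initial state is perturbed uniformly
within an interior cube of side $2^{-b}$, the cost is polynomial in $b$.
\end{remark}

\begin{remark}[The gap]\label{rem:gap}
Integer payoffs bounded by $W$ and without ties give $\gamma\ge1/W$ after
normalization. If the entries of a two-player potential are independent with
densities at most $\phi$, a union bound gives
$\gamma\ge\varepsilon/(2\phi n^3)$ with probability at least $1-\varepsilon$.
So random and randomly perturbed two-player potential games are solved in
polynomial time with high probability. For general polymatrix potential games,
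the dependence on $1/\gamma$ is probably unavoidable. Finding a locally maximal
cut in a graph with integer weights is PLS-complete
\cite{SchafferYannakakis1991}. A bonus of $\frac12$ for one side removes all
ties from the cut game, and its pure equilibria are still local maxima. A
version of (b) polynomial in $\log(1/\gamma)$ would therefore solve every PLS
problem in randomized polynomial time.
\end{remark}

\section{Hardness without strict complementarity}\label{sec:hard}
The proof of Theorem~\ref{thm:super} uses strictness to pass a gain from one
player to all the others. We show that the conclusion of Theorem~\ref{thm:main}
fails without it, unless $\mathrm{PSPACE}=\mathrm{BPP}$.

\begin{theorem}\label{thm:hard}
Consider supermodular games with two actions per player and gap at least
$1/\poly(n)$, in which each payoff depends on boundedly many players. Given
such a game and a strict pure equilibrium, it is PSPACE-hard to distinguish
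basin probability at least $0.9$ from basin probability at most $0.1$.
\end{theorem}
\begin{proof}
Every player will receive $0$ from action $0$. The payoff from action $1$ will
be a nondecreasing function of the others' actions, so the game is
supermodular. The expectation of this function is the velocity of the player's
log odds.

\emph{A monotone ring.}
Take a deterministic polynomial-space machine and an input. Encode
configurations by $m$ bits, including an accept bit and a reject bit. The
machine sets exactly one of these within $2^m$ steps. Store each bit with its
complement. The next configuration is then computed by a polynomial-size
circuit of AND and OR gates without constants. Modify every output by taking
its OR with the current accept bit, and then the AND with the stored complement
of the current reject bit. Iterating this circuit leads to the all-ones vector
if the machine accepts and to the all-zeros vector if it rejects. Both vectors
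are fixed.

Arrange the circuit in a ring of $K$ layers, with each gate reading at most two
gates of the preceding layer. Layer $0$ initially holds the initial
configuration, and the other layers hold the values computed from it. At step
$k=1,2,\dots$, layer $(k-1)\bmod K$ is recomputed. After $k_*=K(2^m+1)$ steps,
all gates equal the answer. By inserting copying layers, we may take $K$ to be
a sufficiently large polynomial, exceeding both $2m$ and the width.

Each gate is a player. Set $L=K+2$, and call a player \emph{firm} at a value if
its log odds favour that value by at least $L$. With probability at least
$0.99$, all initial log odds of the players constructed in this proof are
bounded by some $R=O(\log n)$.

\emph{Starting the ring.}
Add $M$ \emph{sources} whose payoff from action $1$ is $-\gamma_0$, where $M$
is an odd constant. Add a player $P$ whose payoff from action $1$ is
$(4\bar s-1)/3$, where $\bar s$ is the average action of the sources. By time
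$t$, the log odds of $P$ have changed by $G_M(\gamma_0t)/\gamma_0$, where
\[
 G_M(\theta)=\frac13\int_0^\theta
 \Bigl(\frac4M\sum_{l=1}^M\frac1{1+e^{u-Z_l}}-1\Bigr)du
\]
and the $Z_l$ are the initial log odds of the sources. The function $G_M$ is
concave and vanishes at $0$. Its expectation has initial slope $\frac13$ and
limiting slope $-\frac13$, and hence a unique positive zero $\theta_*$. Apply
the law of large numbers at $\theta_*/1000$, $0.99\theta_*$ and $1.01\theta_*$.
For a large constant $M$ and some constant $c>0$, with probability at least
$0.99$ we have $G_M\ge c$ at the first two points and $G_M\le-c$ at the third.

Choose $1/\gamma_0$ to be an integer that is a large constant multiple of
$R+L$, and put $T_0=\theta_*/\gamma_0\ge1000(R+L)$. By concavity, $P$ is firm
at $1$ on $[T_0/1000,0.99T_0]$ and firm at $0$ from $1.01T_0$ on. Exchanging
the two actions in this construction, with new sources, gives a player $P'$
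with the opposite behaviour.

Consider a gate with Boolean function $f$. Its payoff from action $1$ is
$2(f\vee P)-1$ if its initial value is $1$, and $2(f\wedge P')-1$ otherwise.
Thus $P$ and $P'$ hold all gates at their initial values until about $T_0$. The
game has gap at least $\min\{\gamma_0,1/(3M)\}$. If firm players determine the
value of a gate's payoff, its velocity is within $6e^{-L}\le2^{-K}$ of that
value.

\emph{Tracking the computation.}
Work on the event, of probability at least $0.97$, on which all the preceding
estimates hold. Define windows
\[
 W_k=2^kT_0\,(1-e_k,1+e_k),\qquad e_0=0.01,\qquad
 e_k=e_{k-1}+5\cdot2^{-K}+2^{-k}/100.
\]
For large $K$, we have $e_k\le0.03$ for all $k\le k_*+1$. Regard step $k$ as
taking place in $W_k$. We claim that, from time $T_0/100$ to the end of
$W_{k_*}$, each gate is firm at its current value, except in the windows in
which that value changes.

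Assume the claim up to a given time. Consider a gate recomputed at step $k$,
with old and new values $a,a'$, written as $\pm1$. Let $\bar z$ be the path
that starts at $0$, has slope $a$ until $2^{k-1}T_0$, and has slope $a'$
afterwards. Until the start of $W_{k-1+K}$, the velocity of the gate is within
$2^{-K}$ of the slope of $\bar z$, with three exceptions:
\begin{itemize}
\item the interval $[0,T_0/1000]$, which causes an error of at most $T_0/500$;
\item if $k>K$, the times up to the end of $W_{k-1-K}$, which cause an error of
at most $2^{k+1-K}T_0$;
\item the window $W_{k-1}$.
\end{itemize}
For $2\le k\le K$, the release in $W_0$ is not an exception, since $f$ then
agrees with the initial value. Velocities lie in $[-1,1]$. If $a\ne a'$, the
errors from the two halves of $W_{k-1}$ have opposite signs, so this window
causes an error of at most $e_{k-1}2^kT_0$. If $a=a'$, it causes at most twice
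that.

If $a\ne a'$, the path $\bar z$ crosses zero at $2^kT_0$ and has absolute value
$e_k2^kT_0$ at the ends of $W_k$. There, $L$ plus the total error is at most
\[
 L+R+T_0/500+4\cdot2^{k-K}T_0+e_{k-1}2^kT_0<e_k2^kT_0.
\]
The same bounds give $|\bar z|>L+\text{error}$ at all other times outside
$W_k$ between the starts of $W_{k-1}$ and $W_{k-1+K}$. If $a=a'$, then
$|\bar z(t)|=t$, and this inequality holds in $W_k$ as well. For $k\le K$, it
also holds from $T_0/100$ to the start of $W_{k-1}$. The inequalities are
strict, so the claim has no first time of failure.

At the end of $W_{k_*}$, every gate is firm at the answer. The sources are firm
at their dominant actions, $P$ is firm at $0$, and $P'$ is firm at $1$. This
profile is a strict equilibrium for either answer, and $\mu\le ne^{-L}<\eta$
for large $K$. By Lemma~\ref{lem:phases}(a), the trajectory converges to it.
The equilibrium in which all gates equal $1$ therefore has basin probability at
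least $0.97$ if the machine accepts, and at most $0.03$ if it rejects.
\end{proof}

\section{Limitations}
\begin{itemize}
\item The running time is polynomial in $1/\gamma$, and games with ties are
excluded. We do not know whether $\log(1/\gamma)$ suffices for two players.
\item Lemma~\ref{lem:stall} uses the polymatrix form. Potentials of higher
degree can have degenerate saddles and are not covered.
\item Theorem~\ref{thm:main} concerns all but a small set of initial states,
not every rational state. Its estimates of basin probabilities are additive and
randomized.
\item The polynomials have high degree. We have not optimized them or
implemented the algorithm.
\item Theorem~\ref{thm:hard} uses many players. The complexity of two-player
supermodular games with some zero cross differences remains open.
\item Only continuous-time dynamics are treated.
\end{itemize}

\begin{thebibliography}{99}
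\small
\bibitem{Anagnostides2026} I.~Anagnostides, I.~Panageas, N.~Patris and
T.~Sandholm. (Doubly) exponential lower bounds for follow the regularized
leader in potential games. Preprint, 2026.
\bibitem{Andrade2023} G.~P.~Andrade, R.~Frongillo and G.~Piliouras. No-regret
learning in games is Turing complete. \emph{ACM EC}, 2023. arXiv:2202.11871.
\bibitem{Biggar2026} O.~Biggar, C.~Papadimitriou and G.~Piliouras. On the
complexity of learning Nash equilibria. arXiv:2602.16016, 2026.
\bibitem{EshelAkin1983} I.~Eshel and E.~Akin. Coevolutionary instability of
mixed Nash solutions. \emph{J. Math. Biol.} 18, 1983.
\bibitem{Flokas2020} L.~Flokas, E.-V.~Vlatakis-Gkaragkounis, T.~Lianeas,
P.~Mertikopoulos and G.~Piliouras. No-regret learning and mixed Nash
equilibria: they do not mix. \emph{NeurIPS}, 2020. arXiv:2010.09514.
\bibitem{Goldschlager1977} L.~M.~Goldschlager. The monotone and planar circuit
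value problems are log space complete for P. \emph{SIGACT News} 9, 1977.
\bibitem{Hirota2026a} D.~Hirota. Payoff-based certificates for convergence to
pure Nash equilibria under replicator dynamics. arXiv:2611.20407, 2026.
\bibitem{Hirota2026b} D.~Hirota. When basin probabilities become noncomputable
in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{HirschSmith2006} M.~W.~Hirsch and H.~Smith. Monotone dynamical
systems. In \emph{Handbook of Differential Equations: Ordinary Differential
Equations}, vol.~2. Elsevier, 2006.
\bibitem{HofbauerSandholm2002} J.~Hofbauer and W.~H.~Sandholm. On the global
convergence of stochastic fictitious play. \emph{Econometrica} 70, 2002.
\bibitem{Horikawa2009} Y.~Horikawa and H.~Kitajima. Duration of transient
oscillations in ring networks of unidirectionally coupled neurons.
\emph{Physica D} 238, 2009.
\bibitem{Jin2017} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade and M.~I.~Jordan.
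How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{Kleinberg2009} R.~Kleinberg, G.~Piliouras and \'E.~Tardos.
Multiplicative updates outperform generic no-regret learning in congestion
games. \emph{STOC}, 2009.
\bibitem{MilgromRoberts1990} P.~Milgrom and J.~Roberts. Rationalizability,
learning, and equilibrium in games with strategic complementarities.
\emph{Econometrica} 58, 1990.
\bibitem{MondererShapley1996} D.~Monderer and L.~S.~Shapley. Potential games.
\emph{Games Econom. Behav.} 14, 1996.
\bibitem{Panageas2023} I.~Panageas, N.~Patris, S.~Skoulakis and V.~Cevher.
Exponential lower bounds for fictitious play in potential games.
\emph{NeurIPS}, 2023.
\bibitem{PanageasPiliouras2016} I.~Panageas and G.~Piliouras. Average case
performance of replicator dynamics in potential games via computing regions of
attraction. \emph{ACM EC}, 2016. arXiv:1403.3885.
\bibitem{PoulyGraca2016} A.~Pouly and D.~S.~Gra\c{c}a. Computational complexity
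of solving polynomial differential equations over unbounded domains.
\emph{Theoret. Comput. Sci.} 626, 2016.
\bibitem{SchafferYannakakis1991} A.~A.~Sch\"affer and M.~Yannakakis. Simple
local search problems that are hard to solve. \emph{SIAM J. Comput.} 20, 1991.
\end{thebibliography}
\end{document}
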